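\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{con}[thm]{Conjecture}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\asc}{asc}
\DeclareMathOperator{\des}{des}
\newcommand{\LL}{\mathcal{L}}
\renewcommand{\arraystretch}{1.25}

\begin{document}
\title[The Sphere Packing Gap at Kendall $\tau$-distance Three]{Permutation Codes With Kendall $\tau$-distance Three Miss the Sphere Packing Bound by at Least $(n-1)!/40^n$ When $n$ Has a Prime Factor Above $100$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B25; 94B65; 05A05}
\keywords{Rank modulation, Kendall $\tau$-distance, permutation codes, sphere packing bound.}

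\begin{abstract}
Let $P(n,3)$ be the largest size of a code in $S_n$ with minimum Kendall $\tau$-distance at least $3$. Using Young subgroups and a discrete maximum principle, we prove that $P(n,3)\leq (1-40^{-n})(n-1)!$ whenever $n$ has a prime factor greater than $100$. For primes $p\to\infty$, the gap $(p-1)!-P(p,3)$ is therefore $(p!)^{1-o(1)}$. The earlier lower bounds on this gap were $\lceil p/3\rceil-2$ and, later, $(p!)^{1/12+o(1)}$. A second, explicit bound improves both of them for every prime $p\geq 13$. For instance, $P(13,3)\leq 12!-174$ and $P(17,3)\leq 16!-1989$.
\end{abstract}
\maketitle

\section{Introduction}
In the rank modulation scheme for flash memories, a block of $n$ cells stores the permutation given by the relative order of its charge levels, and a small drift of charge exchanges two neighbouring ranks \cite{jiang}. Write the elements of the symmetric group $S_n$ on $[n]:=\{1,\ldots,n\}$ as sequences $[\pi(1),\ldots,\pi(n)]$. The Kendall $\tau$-distance between two permutations is the least number of exchanges of neighbouring entries that leads from one to the other. A permutation code is a non-empty subset of $S_n$. It corrects one such exchange exactly when its distinct elements are at distance at least $3$.

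Let $P(n,3)$ be the largest size of a code with this property. Jiang, Schwartz and Bruck \cite{jiang} showed that $\frac12(n-1)!\leq P(n,3)\leq (n-1)!$. The upper estimate is the sphere packing bound, and a code attaining it is called $1$-perfect. Such codes do not exist for primes $n>4$ or for $4\leq n\leq 10$ \cite{white,BE}. Abdollahi, Bagherian, Jafari, Khatami, Parvaresh and Sobhani \cite[Corollary 3.5]{A} (see also \cite{A2}) proved that
\begin{equation}\label{old1}
P(p,3)\leq (p-1)!-\lceil p/3\rceil+2
\end{equation}
for primes $p\geq 11$, and treated $n\in\{6,7,11,13,14,15,17\}$ by computer. The strongest published bound for large primes that we know of is due to Parvaresh et al.\ \cite{P}: if $p$ is prime and $1\leq r\leq p/6$, then
\begin{equation}\label{old2}
P(p,3)\leq (p-1)!-\frac{p-6r}{\sqrt{p^2-8rp+20r^2}}\sqrt{\frac{(p-1)!}{p\,(p-r)!}}.
\end{equation}
For the best $r$, the subtracted term is $(p!)^{1/12+o(1)}$. Spectral bounds were studied recently in \cite{abiad}, where the quadratic ratio-type bound is shown to coincide with sphere packing.

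Our main result, Corollary \ref{main}, states that
\[
P(n,3)\leq (n-1)!-\frac{(n-1)!}{40^{\,n}}\qquad\text{if $n$ has a prime factor greater than $100$.}
\]
This raises the exponent $1/12$ to $1$, which is the largest possible value, and $n$ need not be prime. The bound is numerically useful only for large $n$. We therefore also prove Theorem \ref{explicit}, which improves \eqref{old1} and \eqref{old2} for every prime $p\geq 13$. Table \ref{tab1} compares the bounds.

\begin{table}[ht]
\begin{tabular}{|c|c|c|}
\hline
$n$ & earlier bound & this paper\\
\hline
$13$ & $12!-12$ \cite{A} & $12!-174$\\
$17$ & $16!-5$ \cite{A} & $16!-1989$\\
$19$ & $18!-5$ \cite{A} & $18!-3947$\\
$23$ & $22!-6$ \cite{A} & $22!-42812$\\
$37$ & $36!-70$, by \eqref{old2} & $36!-2\cdot 10^{12}$\\
\hline
large prime & $(n-1)!-(n!)^{1/12+o(1)}$ \cite{P} & $(1-40^{-n})(n-1)!$\\
\hline
composite, with a & $(n-1)!$ \cite{jiang} & $(1-40^{-n})(n-1)!$\\
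prime factor $>100$ & & \\
\hline
\end{tabular}
\medskip
\caption{Upper bounds on $P(n,3)$.}\label{tab1}
\end{table}

Counting codewords in the cosets of a subgroup whose order is not divisible by the size of a ball goes back to Rothaus and Thompson \cite{RT}. Edelman and White \cite{white} applied this idea to the Kendall $\tau$-distance, and \cite[Theorem 2.6]{A} turns it into an integer program. Buzaglo and Etzion \cite{BE} used the diagonal dominance of the linear system that comes from a point stabilizer.

We start from the same systems and add two steps. In Section 2 we sum over all conjugates of a Young subgroup, and show by a standard maximum principle argument that dominance is needed only on part of the system. In Section 3 we show that, for blocks of size $100$, this part is large enough. The gap we obtain is inversely proportional to the order of the subgroup, which for such blocks is only exponential in $n$.

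\section{Preliminaries}
Maps are composed from right to left. Let $s_i:=(i,i+1)$ and $T:=\{1,s_1,\ldots,s_{n-1}\}$. The ball of radius one about $\pi\in S_n$ is then $\pi T$, and it has $n$ elements. For a real number $x$, we write $\|x\|$ for the distance from $x$ to the nearest integer.

\begin{defn}
The \emph{defect} of a subset $C$ of $S_n$ is
\[
\delta(C):=\sum_{\pi\in S_n}\big|\,|C\cap \pi T|-1\,\big|.
\]
\end{defn}

\begin{rem}\label{defect}
Every permutation lies in exactly $n$ balls, so $\sum_{\pi}(|C\cap\pi T|-1)=n|C|-n!$. Hence $n|C|\leq n!+\delta(C)$, with equality if $C$ meets every ball. If $C$ has minimum distance at least $3$, then no ball contains two elements of $C$, and so
\begin{equation}\label{size}
|C|=(n-1)!-\frac{\delta(C)}{n}.
\end{equation}
\end{rem}

For the rest of this section fix a partition $\lambda=(\lambda_1,\ldots,\lambda_m)$ of $n$, and put $h:=\lambda_1!\cdots\lambda_m!$.

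\begin{defn}
A \emph{word of shape $\lambda$} is a map $w:[n]\to[m]$ that takes each value (or \emph{letter}) $x$ exactly $\lambda_x$ times. The set of these words is denoted by $W$, so $|W|=n!/h$. For $v,w\in W$ let
\begin{gather*}
D(w):=\{i\in[n-1]\mid w(i)\neq w(i+1)\},\qquad d(w):=|D(w)|,\\
\Omega(v,w):=\{\pi\in S_n\mid v\pi=w\}.
\end{gather*}
\end{defn}

The word $ws_i$ arises from $w$ by exchanging the letters in positions $i$ and $i+1$. It differs from $w$ exactly when $i\in D(w)$. The set $\Omega(v,w)$ is a right coset of the Young subgroup $\Omega(v,v)$, and so has $h$ elements. For fixed $w$, the sets $\Omega(v,w)$ with $v\in W$ partition $S_n$, because $\pi\in\Omega(v,w)$ if and only if $v=w\pi^{-1}$.

Given $C\subseteq S_n$, we put
\[
u(v,w):=|C\cap\Omega(v,w)|-\frac hn,\qquad E(w):=\sum_{v\in W}|u(v,w)|.
\]
For a code and a single $v$, the next identity is the system of constraints in \cite[Theorem 2.6]{A}, with its slack written out.

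\begin{prop}\label{system}
For all $C\subseteq S_n$ and $v,w\in W$,
\begin{equation}\label{eq}
(n-d(w))\,u(v,w)+\sum_{i\in D(w)}u(v,ws_i)=\sum_{\pi\in\Omega(v,w)}\big(|C\cap\pi T|-1\big).
\end{equation}
\end{prop}
\begin{proof}
For $t\in T$ we have $\Omega(v,w)t=\Omega(v,wt)$. The right side of \eqref{eq} therefore equals
\[
\sum_{t\in T}|C\cap\Omega(v,wt)|-h=\sum_{t\in T}u(v,wt).
\]
Exactly $n-d(w)$ elements $t\in T$ satisfy $wt=w$, and the others are the $s_i$ with $i\in D(w)$.
\end{proof}

Define a linear operator $\LL$ on functions $F:W\to\mathbb{R}$ by
\[
(\LL F)(w):=(n-d(w))F(w)-\sum_{i\in D(w)}F(ws_i).
\]
It sends the constant function $1$ to the function $n-2d(w)$.

\begin{lem}\label{E}
For all $C\subseteq S_n$ and $w\in W$,
\begin{enumerate}
\item $\dfrac{n!}{h}\left\|\dfrac hn\right\|\leq E(w)\leq |C|+(n-1)!$;
\item $(\LL E)(w)\leq\delta(C)$.
\end{enumerate}
\end{lem}
\begin{proof}
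Since $|C\cap\Omega(v,w)|$ is a non-negative integer,
\[
\|h/n\|\leq|u(v,w)|\leq|C\cap\Omega(v,w)|+h/n.
\]
By \eqref{eq} and the triangle inequality,
\[
(n-d(w))\,|u(v,w)|\leq\sum_{i\in D(w)}|u(v,ws_i)|+\sum_{\pi\in\Omega(v,w)}\big|\,|C\cap\pi T|-1\,\big|.
\]
Sum both displays over the $n!/h$ words $v$. As the sets $\Omega(v,w)$ partition $S_n$, the first gives (1) and the second gives (2).
\end{proof}

\begin{thm}\label{comparison}
Let $X\subseteq W$, $\eta>0$ and $F:W\to\mathbb{R}$ satisfy the following conditions:
\begin{enumerate}
\item[(a)] $n-2d(w)\geq\eta$ for all $w\in X$;
\item[(b)] $(\LL F)(w)\geq0$ for all $w\in X$;
\item[(c)] $F(w)\geq1$ for all $w\in W\setminus X$.
\end{enumerate}
Then for all $C\subseteq S_n$ and $w\in W$,
\[
\frac{n!}{h}\left\|\frac hn\right\|\leq\frac{\delta(C)}{\eta}+\big(|C|+(n-1)!\big)F(w).
\]
\end{thm}
\begin{proof}
Put $G:=E-\delta(C)/\eta-(|C|+(n-1)!)F$. By the lower bound in Lemma \ref{E}(1), it suffices to show that $G\leq0$ on $W$. Suppose that $G$ has a positive maximum, attained at $w$. By (c) and the upper bound in Lemma \ref{E}(1), $G\leq0$ outside $X$, so $w\in X$. Lemma \ref{E}(2), together with (a) and (b), gives
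\[
(\LL G)(w)\leq\delta(C)-(n-2d(w))\frac{\delta(C)}{\eta}\leq0.
\]
On the other hand, $G(ws_i)\leq G(w)$ for all $i$, so $(\LL G)(w)\geq(n-2d(w))G(w)>0$. This is a contradiction.
\end{proof}

\section{Results}
We shall apply Theorem \ref{comparison} to a set $X$ of words with few inversions, and to a function $F$ that depends only on the number of inversions.

\begin{defn}
Let $w$ be a word of length $n$. An index $i\in[n-1]$ is an \emph{ascent} of $w$ if $w(i)<w(i+1)$, and a \emph{descent} if $w(i)>w(i+1)$. An \emph{inversion} is a pair $(i,i')$ with $i<i'$ and $w(i)>w(i')$. Their numbers are denoted by $\asc(w)$, $\des(w)$ and $\inv(w)$.
\end{defn}

Thus $d(w)=\asc(w)+\des(w)$. Moreover, $\inv(ws_i)$ equals $\inv(w)+1$ if $i$ is an ascent, and $\inv(w)-1$ if $i$ is a descent. The following lemma extends the familiar fact that a Young diagram with $c$ corners has at least $\binom{c+1}{2}$ cells.

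\begin{lem}\label{ascdes}
Let $w$ be a word with letters in $[m]$, let $\nu\geq m-1$ be a real number, and let $j$ be a positive integer. If $\inv(w)\leq\nu\binom{j+1}{2}$, then
\[
\asc(w)\leq\nu(j+1)\qquad\text{and}\qquad\des(w)\leq\nu j.
\]
\end{lem}
\begin{proof}
For $x\in[m-1]$, let $\alpha_x$, $\beta_x$ and $I_x$ be the numbers of ascents, descents and inversions, respectively, in which the smaller of the two letters is $x$. Their sums over $x$ are $\asc(w)$, $\des(w)$ and $\inv(w)$.

Let $i<i'$ be ascents with $w(i)=w(i')=x$. Then $w(i+1)>x$, so $i+1<i'$ and $(i+1,i')$ is an inversion. Hence $I_x\geq\binom{\alpha_x}{2}$. Similarly, if $i\leq i'$ are descents with $w(i+1)=w(i'+1)=x$, then $(i,i'+1)$ is an inversion. Hence $I_x\geq\binom{\beta_x+1}{2}$.

For integers $\alpha$ and $\beta$ we have $(\alpha-j)(\alpha-j-1)\geq0$ and $(\beta-j)(\beta-j+1)\geq0$, that is,
\[
j\alpha\leq\binom{\alpha}{2}+\binom{j+1}{2},\qquad j\beta\leq\binom{\beta+1}{2}+\binom j2.
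\]
Applying these to $\alpha_x$ and $\beta_x$, and summing over the $m-1\leq\nu$ values of $x$, we get
\begin{align*}
j\asc(w)&\leq\inv(w)+\nu\binom{j+1}{2}\leq\nu j(j+1),\\
j\des(w)&\leq\inv(w)+\nu\binom{j}{2}\leq\nu j^2.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{numbers}
There are real numbers $z_1>z_2>\cdots>z_{23}>1$ such that
\[
R_j:=(j+1)(1+z_j)+j(1+z_j^{-1})\leq100\qquad(1\leq j\leq23)
\]
and $Z:=\prod_{j=1}^{23}z_j^{\,j}>100\cdot38^{100}$.
\end{lem}
\begin{proof}
Take the following values, where $R_j$ is rounded up to one decimal place.
\[
\begin{array}{|c|cccccccc|}
\hline
j&1&2&3&4&5&6&7&8\\
z_j&48&30&45/2&18&72/5&12&10&9\\
R_j&99.1&95.1&97.2&99.3&97.8&97.5&95.7&98.9\\
\hline
j&9&10&11&12&13&14&15&16\\
z_j&15/2&27/4&25/4&27/5&5&9/2&4&18/5\\
R_j&95.2&96.8&99.8&97.5&99.6&99.7&98.8&98.7\\
\hline
j&17&18&19&20&21&22&23&\\
z_j&16/5&3&8/3&12/5&2&15/8&8/5&\\
R_j&98.0&100&99.5&99.8&97.5&99.9&99.8&\\
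\hline
\end{array}
\]
Collecting prime factors gives $Z=2^{211}\,3^{225}\,5^{-15}$. Thus $\log_{10}Z=160.38\ldots$, while $\log_{10}38^{100}=157.978\ldots$.
\end{proof}

\begin{thm}\label{defectbound}
If $n$ has a prime factor greater than $100$, then every $C\subseteq S_n$ satisfies
\[
\delta(C)\geq\frac{n!}{18\cdot38^{\,n}}\geq\frac{n!}{40^{\,n}}.
\]
\end{thm}
\begin{proof}
Since $n>100$ and $(20/19)^{19}>2$, we have $(40/38)^n>2^5>18$, which gives the second inequality. For the first we may assume that $\delta(C)\leq n!$. Then $|C|\leq2(n-1)!$ by Remark \ref{defect}.

Put $\nu:=n/100>1$ and $m:=\lceil\nu\rceil$, so that $m-1\leq\nu$. Let $\lambda$ be the partition of $n$ with $m$ parts whose first $m-1$ parts equal $100$. No part exceeds $100$, so $h$ has no prime factor greater than $100$. Therefore $n\nmid h$ and $\|h/n\|\geq1/n$. Since $(k!)^{1/k}$ increases with $k$ and $\log_{10}100!=157.970\ldots<\log_{10}38^{100}$, we also have $h\leq(100!)^{\nu}<38^n$. Hence
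\begin{equation}\label{lower}
\frac{n!}{h}\left\|\frac hn\right\|\geq\frac{(n-1)!}{38^{\,n}}.
\end{equation}

Let $z_j$ and $Z$ be as in Lemma \ref{numbers}, and put $t_j:=\nu\binom{j+1}{2}$ for $0\leq j\leq23$. Let $\varphi:[0,\infty)\to\mathbb{R}$ be the continuous function that vanishes on $[t_{23},\infty)$ and is linear with slope $\ln z_j$ on $[t_{j-1},t_j]$ for $1\leq j\leq23$. The slopes decrease, so $\varphi$ is concave. As $t_j-t_{j-1}=\nu j$, we have $\varphi(0)=-\nu\ln Z$. Define
\[
X:=\{w\in W\mid\inv(w)\leq t_{23}\},\qquad F(w):=e^{\varphi(\inv(w))},\qquad\eta:=6\nu.
\]
We check the three conditions of Theorem \ref{comparison}.

(a) For $w\in X$, Lemma \ref{ascdes} with $j=23$ gives $d(w)\leq47\nu$. Thus $n-2d(w)\geq100\nu-94\nu=\eta$.

(b) Let $w\in X$, put $\ell:=\inv(w)$, and choose $j\in[23]$ with $t_{j-1}\leq\ell\leq t_j$. By concavity, $\varphi(t)\leq\varphi(\ell)+(t-\ell)\ln z_j$ for all $t\geq0$. So $F(ws_i)\leq z_jF(w)$ if $i$ is an ascent, and $F(ws_i)\leq z_j^{-1}F(w)$ if $i$ is a descent. By Lemmas \ref{ascdes} and \ref{numbers},
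\[
\frac{(\LL F)(w)}{F(w)}\geq n-\asc(w)(1+z_j)-\des(w)(1+z_j^{-1})\geq n-\nu R_j\geq0.
\]

(c) Outside $X$ we have $F=1$.

Now let $w_0$ be the non-decreasing word of shape $\lambda$. It has no inversions, so
\[
F(w_0)=Z^{-\nu}<100^{-\nu}\,38^{-n}<\frac{1}{100\cdot38^{\,n}}.
\]
Theorem \ref{comparison} at $w_0$, together with \eqref{lower} and $|C|\leq2(n-1)!$, yields
\[
\frac{(n-1)!}{38^{\,n}}\leq\frac{100\,\delta(C)}{6n}+\frac{3\,(n-1)!}{100\cdot38^{\,n}}.
\]
Therefore $\delta(C)\geq0.0582\cdot n!/38^n$, and $0.0582>1/18$.
\end{proof}

\begin{cor}\label{main}
If $n$ has a prime factor greater than $100$, then
\[
P(n,3)\leq\left(1-\frac{1}{18\cdot38^{\,n}}\right)(n-1)!\leq(1-40^{-n})(n-1)!.
\]
In particular, $(n-1)!-P(n,3)=(n!)^{1-o(1)}$ as $n\to\infty$ through such integers.
\end{cor}
\begin{proof}
Apply Theorem \ref{defectbound} and \eqref{size} to a code of size $P(n,3)$. The gap then lies between $n!/(n\,40^n)$ and $n!$, and $\ln(n\,40^n)=o(\ln n!)$.
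\end{proof}

\begin{rem}
There are $25$ primes below $100$, so the hypothesis excludes at most $(1+\log_2x)^{25}$ integers $n\leq x$. It holds for $n=2p$ with $p>100$ prime. For these $p$, Corollary \ref{main} contains the assertion on $1$-perfect codes in \cite[Conjecture 3.8]{A}, but not the invertibility that is also conjectured there. Under the same hypothesis on $n$, Theorem \ref{defectbound} and Remark \ref{defect} show that a subset of $S_n$ meeting every ball of radius one has at least $(1+40^{-n})(n-1)!$ elements.
\end{rem}

For primes of moderate size it is better to use the Young subgroup $S_{p-r}$, whose index also appears in \eqref{old2}.

\begin{thm}\label{explicit}
If $p$ is a prime and $r$ is an integer with $1\leq r\leq p/4$, then
\[
P(p,3)\leq(p-1)!-\left(p-4r+\frac{2r(r+1)}{p}\right)\frac{(p-1)!}{(p-r)!}\left\|\frac{(p-r)!}{p}\right\|.
\]
\end{thm}
\begin{proof}
Let $n=p$ and $\lambda=(p-r,1,\ldots,1)$, so that $h=(p-r)!$. Let $C$ be a code of size $P(p,3)$ with minimum distance at least $3$. The map $(w,i)\mapsto(ws_i,i)$ permutes the pairs with $i\in D(w)$. Summing Lemma \ref{E}(2) over $W$ therefore gives
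\[
\sum_{w\in W}(p-2d(w))E(w)\leq|W|\,\delta(C).
\]
If $i\in D(w)$, then position $i$ or $i+1$ holds one of the $r$ letters that occur only once. So $d(w)\leq2r$, and all the coefficients $p-2d(w)$ are non-negative. By Lemma \ref{E}(1),
\[
\delta(C)\geq(p-2\bar d\,)\,\frac{p!}{(p-r)!}\left\|\frac{(p-r)!}{p}\right\|,
\]
where $\bar d$ is the average of $d(w)$ over $W$. For each $i\in[p-1]$, the proportion of words with $w(i)=w(i+1)$ is $\frac{(p-r)(p-r-1)}{p(p-1)}$. Hence
\[
\bar d=p-1-\frac{(p-r)(p-r-1)}{p}=2r-\frac{r(r+1)}{p},
\]
and \eqref{size} gives the stated bound.
\end{proof}

\begin{cor}
For every prime $p\geq13$, Theorem \ref{explicit} with $r=\lfloor p/4\rfloor$ is strictly stronger than \eqref{old1} and \eqref{old2}. For $p=13$, $17$, $19$, $23$ and $37$, the gap $(p-1)!-P(p,3)$ is at least $174$, $1989$, $3947$, $42812$ and $2\cdot10^{12}$, respectively.
\end{cor}
\begin{proof}
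Put $Q_k:=\frac{(p-1)!}{p\,(p-k)!}$, which increases with $k$. Since $p-4r\geq1$ and $p\nmid(p-r)!$, the term subtracted in Theorem \ref{explicit} is at least $Q_r$. As $r\geq3$,
\[
Q_r\geq\frac{(p-1)(p-2)}{p}>p-3>\lceil p/3\rceil-2.
\]
For $1\leq k\leq p/6$ we have $p^2-8kp+20k^2=(p-4k)^2+4k^2\geq(p-6k)^2$. So the term subtracted in \eqref{old2} with parameter $k$ is at most $\sqrt{Q_k}\leq\sqrt{Q_r}$. This is less than $Q_r-1$, because $Q_r>10$.

For the five listed primes, $r=3,4,4,5,9$, and Wilson's theorem gives $(p-r)!\equiv6,\,3,\,-3,\,-1,\,-11\pmod p$, respectively. The subtracted terms are
\[
\frac{29304}{169},\quad\frac{574560}{289},\quad\frac{1424736}{361},\quad\frac{22647240}{529},\quad\frac{2387}{1369}\cdot\frac{36!}{28!}.
\]
The gap is an integer, so we may round the first four up. The last exceeds $2\cdot10^{12}$.
\end{proof}

For $p=11$, Theorem \ref{explicit} gives $10!-4$. This is better than \eqref{old1}, but weaker than the bound $10!-10$ computed in \cite{A}. We also do not improve the bounds of \cite{A} for $n\in\{6,7,14,15\}$.

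The large prime factor in Theorem \ref{defectbound} is what guarantees $n\nmid h$, and our argument says nothing about lengths such as the powers of $2$. We leave the following open.

\begin{con}
There is a constant $c>1$ such that $P(n,3)\leq(1-c^{-n})(n-1)!$ for all $n\geq4$.
\end{con}

\section{Conclusion}
We combined the coset equations of all conjugates of a Young subgroup into a single inequality on words, and estimated its solutions by a maximum principle. When $n$ has a prime factor greater than $100$, this shows that a code with minimum Kendall $\tau$-distance at least $3$ falls short of the sphere packing bound by at least $(n-1)!/40^n$ codewords. The same inequality improves the bounds of \cite{A} and \cite{P} for every prime $p\geq13$. These results do not decide whether $P(n,3)/(n-1)!$ tends to $1$.

\end{document}
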